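\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\val}{\mathrm{val}}
\newcommand{\game}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\vt}{\mathsf t}
\newcommand{\vs}{\mathsf s}
\newcommand{\vf}{\mathsf f}
\newcommand{\free}{\mathrm{free}}
\newcommand{\won}{\mathrm{won}}
\newcommand{\lost}{\mathrm{lost}}

\title{Block Universal Graphs:\\ Characterizing Memory in Games of Infinite Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ohlmann proved that a valuation with a neutral color is positional over infinite game graphs exactly when it has well-ordered monotone universal graphs. We extend this theorem, under the same assumption, to every bound on memory. Memory is meant in the usual sense: it may be updated along every edge. Our universal graphs are partially ordered, and each vertex of an embedded graph is sent to a set of vertices, called a block.

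The earlier characterization by Casares and Ohlmann, through bounded antichains, concerns memory that is frozen along neutral edges. We show that it does not extend to the usual notion. There is an objective over five colors, one of them neutral, which has memory at most $3$ and requires arbitrarily large antichains.

For valuations with a neutral color, we also characterize each finite memory bound over games in which the protagonist has finitely many choices at each vertex. This amounts to dropping well-foundedness, and games with two choices per vertex already decide the matter. For memory one, and more generally for any fixed chromatic memory structure, we prove both characterizations without a neutral color. For memory two that assumption cannot be removed.
\end{abstract}

\section{Introduction}

\paragraph{Games.}
Two players, Eve and Adam, build an infinite path in an edge-colored graph, the owner of the current vertex choosing the next edge. A valuation assigns a value to the resulting sequence of colors, and Eve wants this value to be small. The memory of a valuation is the number of states per vertex that Eve needs in order to play optimally in every game. Valuations with memory one are called positional. Game graphs may be infinite, and we ask nothing of Adam's strategies.

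\paragraph{Positionality.}
Positionality for both players at once was characterized by Gimbert and Zielonka~\cite{GZ05} over finite graphs, and by Colcombet and Niwi\'nski~\cite{CN06} for prefix-independent objectives over infinite graphs. For Eve alone, Ohlmann~\cite{Ohl23} proved that a valuation with a neutral color is positional if and only if it has well-ordered monotone universal graphs of every cardinality. This theorem underlies the later descriptions of positional $\Sigma^0_2$ and $\omega$-regular objectives~\cite{OS26,CO26}. Ohlmann closes his paper by asking for a counterpart for finite memory. He also conjectures that the neutral color is unnecessary.

\paragraph{Two notions of memory.}
Exact memory bounds are known for Muller objectives~\cite{DJW97}, and for safety objectives over graphs of finite degree~\cite{CFH14}. The closest work to ours is that of Casares and Ohlmann~\cite{CO25}, continued in~\cite{CO25b}. They characterize \emph{$\eps$-memory}: games have neutral $\eps$-edges, and strategies are forbidden to update their memory along them. For finite $k$, having $\eps$-memory at most $k$ is equivalent to having well-founded monotone universal graphs whose antichains have size at most $k$.

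For the usual memory, where no update is forbidden, they show that these graphs are sufficient but not necessary. One could hope that the two notions agree once the valuation has a neutral color, as in Ohlmann's theorem. We show that even then the usual memory can be $3$ or less while the $\eps$-memory is infinite. So a different structure is needed, and to our knowledge none has been proposed.

\paragraph{Finite degree.}
Well-ordered graphs say little about valuations such as discounted sums. These are positional when Eve has finitely many choices at each vertex, but not in general. We know of no general characterization, even of positionality, for this class of games.

\paragraph{Our approach.}
We keep monotone graphs and change the morphisms. A vertex is now sent to a \emph{block} of vertices, each of which simulates it. Instead of bounding all antichains, we bound the number of elements needed to generate a union of blocks. This gives the following results.
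\begin{itemize}
\item For valuations with a neutral color, universal block graphs characterize every memory bound, finite or infinite. This includes locally finite memory (Theorems~\ref{thm:main} and~\ref{thm:cardinals}).
\item For the same valuations and finite bounds, restricting the condition to finite unions characterizes memory over games in which Eve has finite degree. As far as Eve's degree is concerned there are only two cases: degree $2$ is as hard as finite degree, and countable degree is as hard as arbitrary degree (Theorem~\ref{thm:main}).
\item For memory one no neutral color is needed. A valuation is positional over games in which Eve has finite degree if and only if it has \emph{linearly} ordered monotone universal graphs. The well-ordered case, conjectured by Ohlmann, follows from this by one further step. Both statements extend to any fixed chromatic memory structure (Theorem~\ref{thm:chromatic}).
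\item Blocks cannot be avoided (Theorem~\ref{thm:separation}), and the neutral color cannot be dropped for memory two (Proposition~\ref{prop:neutral}).
\end{itemize}
As an application, a finite intersection of objectives, each with finite memory and a neutral color, has locally finite memory (Corollary~\ref{cor:intersection}). This was known under the stronger assumption of finite $\eps$-memory~\cite{CO25}.

\paragraph{Comparison with earlier proofs.}
Folding a strategy onto minimal elements goes back to Emerson and Jutla~\cite{EJ91} and Klarlund~\cite{Kla92}, and is used in~\cite{Ohl23,CO25}. We add an ultrafilter argument for the case where minimal elements do not exist. The game in which Eve picks an element from a set chosen by Adam is Ohlmann's.

Neutral colors were shown to be unnecessary for $\omega$-regular objectives in~\cite{CO26}. Sun~\cite{Sun26} avoids them in his union theorem for prefix-independent $\Pi^0_3$ objectives, by fixing Eve's choices at pairwise non-adjacent vertices and passing to a two-fold cover of the game. Section~\ref{sec:noneutral} uses both of these ideas. It also uses a theorem on tournaments due to Afek, Gafni and Linial~\cite{AGL19}.

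\section{Preliminaries}

We work in ZFC and follow the notation of~\cite{Ohl23}.

\paragraph{Graphs.}
Fix a set $C$ of colors. A \emph{graph} $G$ consists of a set $V(G)$ and a set of edges $E(G)\subseteq V(G)\times C\times V(G)$, written $v\re c v'$, such that every vertex has an outgoing edge. Its size is $|V(G)|$. A \emph{coloration} from $v$ is the sequence of colors along an infinite path from $v$. A \emph{morphism} is a map on vertices that preserves colored edges.

A \emph{valuation} is a map $\val$ from $C^\omega$ to a complete linear order. We let $\val_G(v)$ be the supremum of $\val(w)$ over the colorations $w$ from $v$. An \emph{objective} is a valuation with values $\bot<\top$, identified with $W=\val^{-1}(\bot)$. A vertex of value $\bot$ is said to \emph{satisfy} $W$.

\paragraph{Games.}
A \emph{game} $\game$ is a graph $G$ whose vertices are divided between Eve and Adam, together with a valuation. It has \emph{finite Eve-degree} if each vertex of Eve has finitely many outgoing edges. Countable Eve-degree and Eve-degree at most $2$ are defined likewise. Adam's vertices are unrestricted.

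A \emph{strategy} is a graph $S$ with a surjective morphism $\pi:S\to G$ that lifts Adam's edges: if $v\re c v'$ and $v$ belongs to Adam, then every $s\in\pi^{-1}(v)$ has a $c$-successor in $\pi^{-1}(v')$. The elements of $\pi^{-1}(v)$ are the \emph{states over} $v$. Surjectivity is no restriction, since a copy of $G$ can be added to $S$. The value $\val_\game(v)$ is the infimum of $\val_S(s)$ over all strategies $S$ and all states $s$ over $v$. A strategy is \emph{optimal} if
\[
\inf_{s\in\pi^{-1}(v)}\val_S(s)=\val_\game(v)\qquad\text{for all }v\in V(G).
\]
In this sense every game has an optimal strategy. For each vertex and each value achieved over it, pick a strategy achieving that value, and take the disjoint union.

\paragraph{Memory.}
Let $\mu\geq2$ be a cardinal. A strategy has \emph{memory $<\mu$} if it has fewer than $\mu$ states over each vertex. A valuation has memory $<\mu$ over a class of games if every game in the class has an optimal strategy with memory $<\mu$. By default the class consists of all games.

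For an integer $k$, ``$\leq k$'' means ``$<k+1$''. \emph{Finite memory} means memory $\leq k$ for some integer $k$, and \emph{locally finite memory} means memory $<\aleph_0$. In these cases the displayed infimum is attained. A strategy with memory $\leq1$ is a subgraph of $G$ with the same vertices, and is called \emph{positional}. Thus memory $\leq 1$ is exactly the (uniform) positionality of~\cite{Ohl23}.

\paragraph{Neutral colors.}
As in~\cite{Ohl23}, a color $\eps\in C$ is \emph{neutral} if two conditions hold. First, inserting finitely many $\eps$'s before each letter of a word does not change its value. Second, $\val(u\eps^\omega)\leq\val(uw)$ for all $u\in C^*$ and $w\in C^\omega$. Strategies treat $\eps$-edges like any other edges.

\section{Main characterization result}\label{sec:main}

We first define block graphs and state the characterization. Section~\ref{sec:fold} derives memory bounds from block graphs. Section~\ref{sec:neutral} proves the converse with a neutral color, and Section~\ref{sec:noneutral} proves it for memory one without.

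\subsection{Blocks, universality, and statement of the characterization}

\paragraph{Block graphs.}
A graph $U$ with a preorder $\geq$ on its vertices is \emph{monotone} if
\[
u\geq v\re c v'\geq u'\quad\text{implies}\quad u\re c u'.
\]
Unlike~\cite{Ohl23}, we do not require the order to be linear. If $u\geq v$, then every coloration from $v$ is a coloration from $u$, so $\val_U(u)\geq\val_U(v)$. A \emph{basis} of a set $X\subseteq V(U)$ is a subset $D\subseteq X$ such that every element of $X$ is $\geq$ some element of $D$.

A \emph{block graph} is a monotone graph with a distinguished family of nonempty sets of vertices, its \emph{blocks}. It has
\begin{itemize}
\item \emph{block width $<\mu$} if every union of blocks has a basis of size $<\mu$;
\item \emph{finitary block width $\leq k$} if every union of finitely many blocks has a basis of size $\leq k$.
\end{itemize}
Suppose that the blocks are the singletons. Then finitary block width $\leq k$ says that antichains have size at most $k$, and block width $\leq k$ adds well-foundedness.

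\paragraph{Universality.}
A \emph{block morphism} $\phi$ from a graph $G$ to a block graph $U$ assigns a block $\phi(v)$ to each vertex $v$, in such a way that
\[
\text{if } v\re c v' \text{ in } G, \text{ then every element of }\phi(v)\text{ has a $c$-successor in }\phi(v').
\]
It follows that $\val_G(v)\leq\val_U(u)$ for all $u\in\phi(v)$. We call $\phi$ \emph{$\val$-preserving} if $\val_G(v)=\inf_{u\in\phi(v)}\val_U(u)$ for all $v$. A block graph is \emph{$(\kappa,\val)$-universal} if every graph of size $<\kappa$ has a $\val$-preserving block morphism into it. With singleton blocks these are the notions of~\cite{Ohl23}.

Up to isomorphism, the graphs of size $<\kappa$ form a set, so we can take their disjoint union. To build universal block graphs of a given kind, it therefore suffices to map each single graph into a block graph of that kind.

\paragraph{Statement of the main result.}

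\begin{theorem}\label{thm:main}
Let $\val$ be a valuation and $k\geq1$ an integer. Assume that $k=1$ or that $\val$ has a neutral color. Then the following are equivalent:
\begin{itemize}
\item[(A1)] $\val$ has memory $\leq k$;
\item[(A2)] $\val$ has memory $\leq k$ over games of countable Eve-degree;
\item[(A3)] for every cardinal $\kappa$ there is a $(\kappa,\val)$-universal block graph of block width $\leq k$.
\end{itemize}
The following are also equivalent to one another:
\begin{itemize}
\item[(B1)] $\val$ has memory $\leq k$ over games of finite Eve-degree;
\item[(B2)] $\val$ has memory $\leq k$ over games of Eve-degree at most $2$;
\item[(B3)] for every cardinal $\kappa$ there is a $(\kappa,\val)$-universal block graph of finitary block width $\leq k$.
\end{itemize}
When $k=1$, the blocks can be taken to be the singletons, with a well-order in (A3) and a linear order in (B3).
\end{theorem}

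\begin{theorem}\label{thm:cardinals}
Let $\val$ be a valuation with a neutral color and $\mu\geq2$ a cardinal. Then $\val$ has memory $<\mu$ if and only if for every $\kappa$ there is a $(\kappa,\val)$-universal block graph of block width $<\mu$.
\end{theorem}

The implications (A1)$\Rightarrow$(A2) and (B1)$\Rightarrow$(B2) are trivial. The others are proved in the next three subsections.

\subsection{Structure implies bounded memory}\label{sec:fold}

The next proposition uses no neutral color. Applied with $\kappa>|V(S)|$, it gives (A3)$\Rightarrow$(A1), (B3)$\Rightarrow$(B1), and the ``if'' part of Theorem~\ref{thm:cardinals}.

\begin{proposition}\label{prop:fold}
Let $S$ be an optimal strategy in a game $\game$, and let $\phi$ be a $\val$-preserving block morphism from $S$ to $U$.
\begin{itemize}
\item[(a)] If $U$ has block width $<\mu$, then $\game$ has an optimal strategy with memory $<\mu$.
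\item[(b)] If $U$ has finitary block width $\leq k$ and $\game$ has finite Eve-degree, then $\game$ has an optimal strategy with memory $\leq k$.
\end{itemize}
\end{proposition}

\begin{proof}
For each vertex $v$ of the game, let $X_v=\bigcup_{s\in\pi^{-1}(v)}\phi(s)$. This set is nonempty, and the definitions give three properties.
\begin{itemize}
\item[(1)] If $v$ belongs to Adam and $v\re c v'$, then every $x\in X_v$ has a $c$-successor in $X_{v'}$.
\item[(2)] If $v$ belongs to Eve and $x\in X_v$, then there is an edge $v\re c v'$ such that $x$ has a $c$-successor in $X_{v'}$.
\item[(3)] $\inf_{x\in X_v}\val_U(x)=\val_\game(v)$.
\end{itemize}

(a) Choose a basis $D_v$ of $X_v$ of size $<\mu$. Let $P$ have the states $(v,x)$ with $x\in D_v$, and put $(v,x)\re c(v',x')$ whenever $v\re c v'$ in $G$ and $x\re c x'$ in $U$. By monotonicity, a vertex with a $c$-successor in $X_{v'}$ has one in $D_{v'}$. Hence (1) and (2) show that $P$ is a strategy. We have $\val_P(v,x)\leq\val_U(x)$, and the infimum in (3) is unchanged when restricted to $D_v$. So $P$ is optimal.

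(b) Here $X_v$ may have no minimal element, so we take limits of bases of finite unions. Fix an ultrafilter on the set of finite subsets of $V(S)$ that contains $\{F\mid s\in F\}$ for each $s\in V(S)$. ``Almost all'' refers to this ultrafilter.

For a vertex $v$ and a finite set $F$, let $b(v,F,1),\dots,b(v,F,k)$ list a basis of $\bigcup_{s\in F\cap\pi^{-1}(v)}\phi(s)$, possibly with repetitions. If this union is empty, choose these $k$ elements arbitrarily in $X_v$. Each $x\in X_v$ lies in the union for almost all $F$. As there are only $k$ indices,
\begin{equation}\tag{$*$}\label{eq:star}
\text{for each $x\in X_v$ there is $i$ such that $x\geq b(v,F,i)$ for almost all $F$.}
\end{equation}
Let $P$ have the states $V(G)\times\{1,\dots,k\}$. Put $(v,i)\re c(v',j)$ when $v\re c v'$ in $G$ and
\[
\text{for almost all $F$, for almost all $F'$,}\qquad b(v,F,i)\re c b(v',F',j)\text{ in }U.
\]

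We check that $P$ is a strategy. Fix a state $(v,i)$. Suppose that $v$ belongs to Adam and $v\re c v'$. For each $F$, property (1) and~\eqref{eq:star} give an index $j$ such that $b(v,F,i)\re c b(v',F',j)$ for almost all $F'$. A single $j$ works for almost all $F$, so $(v,i)\re c(v',j)$. Suppose now that $v$ belongs to Eve. For each $F$, property (2) and~\eqref{eq:star} give such an index together with an edge $v\re c v'$. Since $v$ has finitely many outgoing edges, a single pair works for almost all $F$. So $(v,i)$ has an outgoing edge.

It remains to prove optimality. Let $x\in X_v$, and take $i$ as in~\eqref{eq:star}. Consider a path $(v_0,i_0)\re{c_0}(v_1,i_1)\re{c_1}\cdots$ from $(v,i)$. Let $\mathcal A_n$ be the set of those $F$ for which $b(v_n,F,i_n)\re{c_n}b(v_{n+1},F',i_{n+1})$ for almost all $F'$. Every $\mathcal A_n$ belongs to the ultrafilter. We can therefore choose $F_0\in\mathcal A_0$ with $x\geq b(v_0,F_0,i_0)$, and then successively $F_{n+1}\in\mathcal A_{n+1}$ with
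\[
b(v_n,F_n,i_n)\re{c_n}b(v_{n+1},F_{n+1},i_{n+1}).
\]
Thus $c_0c_1\cdots$ is a coloration from $x$, and $\val_P(v,i)\leq\val_U(x)$. By (3), $P$ is optimal.
\end{proof}

\subsection{Bounded memory implies structure}\label{sec:neutral}

The next proposition gives (A2)$\Rightarrow$(A3) and (B2)$\Rightarrow$(B3) in the presence of a neutral color. It also completes the proof of Theorem~\ref{thm:cardinals}.

\begin{proposition}\label{prop:blocks}
Let $\val$ have a neutral color $\eps$, and let $G$ be a graph. Then $G$ has a $\val$-preserving block morphism into a block graph
\begin{itemize}
\item[(a)] of block width $<\mu$, if $\val$ has memory $<\mu$;
\item[(b)] of block width $\leq k$, if $\val$ has memory $\leq k$ over games of countable Eve-degree;
\item[(c)] of finitary block width $\leq k$, if $\val$ has memory $\leq k$ over games of Eve-degree at most $2$.
\end{itemize}
\end{proposition}

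\begin{proof}
Let $\F$ be the family of nonempty subsets of $V(G)$ that are arbitrary in case (a), countable in case (b), and finite in case (c). In the last two cases put $\mu=k+1$.

\emph{The game.} Adam owns $V(G)$, and Eve owns one vertex for each $A\in\F$. Adam has the edges of $G$, as well as $v\re\eps A$ whenever $v\in A$. In cases (a) and (b), Eve has the edges $A\re\eps v$ for $v\in A$. In case (c), she has the edges $\{v\}\re\eps v$, and for $|A|\geq2$ we fix $v_A\in A$ and give her $A\re\eps\{v_A\}$ and $A\re\eps A\setminus\{v_A\}$. The resulting game $\game$ has the required Eve-degree. In each case, a path from $A$ returns to $V(G)$ after finitely many $\eps$-edges. It does so at an element of $A$, which Eve is free to choose.

Eve can play by always returning to the vertex that Adam has just left. Up to inserted $\eps$'s, a coloration from $v$ is then either a coloration from $v$ in $G$, or a prefix of one followed by $\eps^\omega$. By neutrality, $\val_\game(v)\leq\val_G(v)$ for all $v\in V(G)$.

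\emph{The block graph.} Let $S$ be an optimal strategy with memory $<\mu$. The vertices of $U$ are the states of $S$ over $V(G)$. Put $u\geq u'$ if $S$ has a path from $u$ to $u'$ labeled in $\eps^*$, and $u\re c u'$ if it has one labeled in $\eps^*c\,\eps^*$. The blocks are the sets $\phi(v)=\pi^{-1}(v)$ for $v\in V(G)$.

Since Adam owns $V(G)$, every vertex of $U$ has an outgoing edge and $\phi$ is a block morphism. Monotonicity is immediate. Neutrality gives $\val_U(u)\leq\val_S(u)$, so
\[
\inf_{u\in\phi(v)}\val_U(u)\leq\val_\game(v)\leq\val_G(v).
\]
Hence $\phi$ is $\val$-preserving.

\emph{Bases.} Let $A\in\F$. From each state over the vertex $A$, follow $\eps$-edges of $S$ until a state over an element of $A$ is reached. Let $D$ be the set of states obtained, one for each state over $A$. Then $|D|<\mu$. Every state over an element of $A$ has an $\eps$-edge to a state over $A$, so $D$ is a basis of $\bigcup_{v\in A}\phi(v)$. This proves (a) and (c).

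In case (b) we have so far treated only countable unions. Suppose that some union $X$ of blocks has no basis of size $\leq k$. Choose blocks $B_0,B_1,\ldots\subseteq X$ as follows. Let $D_n$ be a basis of $B_0\cup\dots\cup B_n$ of size $\leq k$. It is not a basis of $X$, so we can choose $B_{n+1}$ with an element that is above no element of $D_n$. The union $\bigcup_nB_n$ has a finite basis, which lies in $B_0\cup\dots\cup B_n$ for some $n$. Then $D_n$ is also a basis of $\bigcup_nB_n$, contrary to the choice of $B_{n+1}$.
\end{proof}

\subsection{Positionality implies structure, without a neutral color}\label{sec:noneutral}

To finish the proof of Theorem~\ref{thm:main}, we treat the case $k=1$ for an arbitrary valuation.

\begin{proposition}\label{prop:linear}
Let $G$ be a graph.
\begin{itemize}
\item[(a)] If $\val$ is positional over games of Eve-degree at most $2$, then $G$ is a subgraph of a linearly ordered monotone graph with the same vertices and the same values.
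\item[(b)] If $\val$ is positional over games of countable Eve-degree, then the order can be taken to be a well-order.
\end{itemize}
\end{proposition}

\paragraph{Proof overview.}
The previous game lets a path jump from one vertex to another between any two letters. Without a neutral color, we can only simulate jumps that are not consecutive. We therefore define jumps separately in several copies of $G$, and keep those on which two copies agree. With binary choices this yields a tournament. Two tournaments yield a linear order, and one more application of positionality yields a well-order.

For a reflexive relation $R$ on $V(G)$, let $G[R]$ be the graph on $V(G)$ with an edge $v\re c w$ whenever $v\mathrel Rv'$ and $v'\re c w$ in $G$ for some $v'$. It contains $G$. Call $R$ \emph{harmless} for $G$ if every vertex has the same value in $G[R]$ as in $G$. A reflexive subrelation of a harmless relation is harmless.

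\begin{lemma}\label{lem:closure}
If a preorder $\geq$ is harmless for $G$, then $G$ is a subgraph of a graph with the same vertices and the same values that is monotone for $\geq$.
\end{lemma}

\begin{proof}
Put $u\re c u'$ whenever $u\geq v\re c v'\geq u'$ for some edge $v\re c v'$ of $G$. This graph is monotone and contains $G$. A path in it has the form $u_0\geq v_0\re{c_0}v_0'\geq u_1\geq v_1\re{c_1}v_1'\geq\cdots$. Then $u_0\re{c_0}v_0'\re{c_1}v_1'\cdots$ is a path in $G[\geq]$ with the same coloration.
\end{proof}

\paragraph{Selectors.}
A \emph{selector} for a family $\F$ of nonempty subsets of $V(G)$ is a map $\sigma$ with $\sigma(A)\in A$ for all $A\in\F$. We let $R_\sigma$ consist of the identity and the pairs $(v,\sigma(A))$ with $v\in A\in\F$.

In the next two lemmas, $\Delta$ is either $2$ or $\aleph_0$. We assume that $\val$ is positional over games of Eve-degree at most $\Delta$, and that $\F$ is a family of nonempty subsets of $V(G)$ of size at most $\Delta$.

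\begin{lemma}\label{lem:independent}
Suppose that the members of $\F$ are contained in a set $I$ such that no edge of $G$ goes from $I$ to $I$. Then $\F$ has a selector $\sigma$ such that $R_\sigma$ is harmless.
\end{lemma}

\begin{proof}
We define a game $\game$ in which Adam announces his next move in advance. Adam owns $V(G)$. Eve owns the pairs $(A,f)$, where $A\in\F$ and $f$ assigns to each $x\in A$ an edge of $G$ leaving $x$. The edges are:
\begin{itemize}
\item those of $G$;
\item $u\re c(A,f)$, whenever $u\re c x$ in $G$ for some $x\in A$;
\item $(A,f)\re c w$, whenever $f(x)$ is the edge $x\re c w$ for some $x\in A$.
\end{itemize}
The Eve-degree is at most $\Delta$.

Consider the strategy with states $V(G)$ and $(A,f,x)$ for $x\in A$. It has the edges of $G$, the edges $u\re c(A,f,x)$ for $u\re c x$ in $G$, and the edge $(A,f,x)\re c w$ when $f(x)$ is $x\re c w$. Sending $(A,f,x)$ to $x$ defines a morphism from this strategy to $G$. Hence an optimal positional strategy $P$ satisfies
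\begin{equation}\label{eq:bounds}
\val_P(v)\leq\val_G(v)\ \text{ for } v\in V(G),\qquad \val_P(A,f)\leq\val_G(x)\ \text{ for }x\in A.
\end{equation}

Say that a pair $(c,w)$ is \emph{kept} at $A$ if $(A,f)\re c w$ is an edge of $P$ for some $f$. There is $x\in A$ such that $(c,w)$ is kept at $A$ for every edge $x\re c w$. Otherwise we could choose each $f(x)$ to be an edge whose pair is not kept, and $(A,f)$ would have no outgoing edge in $P$. Let $\sigma(A)$ be such an $x$.

Take a path $v_0\re{c_0}v_1\re{c_1}\cdots$ in $G[R_\sigma]$. If its $n$-th edge is in $G$, put $y_n=v_n$. Otherwise call $n$ a \emph{jump}. In that case there is $A\ni v_n$ with $\sigma(A)\re{c_n}v_{n+1}$ in $G$, and we choose $y_n=(A,f)$ with $y_n\re{c_n}v_{n+1}$ in $P$.

If $n$ is a jump, then $\sigma(A)\in I$, so $v_{n+1}\notin I$ and $n+1$ is not a jump. Thus $y_n\re{c_n}y_{n+1}$ is an edge of $P$. If $n$ is not a jump, then $y_n\re{c_n}y_{n+1}$ is one of Adam's edges, so it is again in $P$. By~\eqref{eq:bounds}, $\val(c_0c_1\cdots)\leq\val_P(y_0)\leq\val_G(v_0)$.
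\end{proof}

\begin{lemma}\label{lem:twice}
For every integer $n\geq2$ there are selectors $\sigma_1,\dots,\sigma_n$ for $\F$ with the following property. The graph $G^*$ formed by the edges that belong to at least two of $G[R_{\sigma_1}],\dots,G[R_{\sigma_n}]$ has the same values as $G$.
\end{lemma}

\begin{proof}
Let $H_0$ have the vertices $V(G)\times\{1,\dots,n\}$, and an edge $(v,i)\re c(w,j)$ whenever $v\re c w$ in $G$ and $i\neq j$. The vertex $(v,i)$ has the same colorations as $v$. Call $V(G)\times\{i\}$ the $i$-th layer.

For $i=1,\dots,n$ in turn, apply Lemma~\ref{lem:independent} to $H_{i-1}$ and the copy of $\F$ in the $i$-th layer. This gives a selector $\sigma_i$. Let $H_i=H_{i-1}[R]$, where $R$ is $R_{\sigma_i}$ on the $i$-th layer and the identity elsewhere. The new edges still join distinct layers, so the lemma applies at every step. In the end $H_n$ has the same values as $H_0$. It contains $(v,i)\re c(w,j)$ whenever $i\neq j$ and $v\re c w$ in $G[R_{\sigma_i}]$.

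Take a path $v_0\re{c_0}v_1\re{c_1}\cdots$ in $G^*$. Each edge is available for two indices. So we can choose $i_0,i_1,\dots$ such that the $m$-th edge is in $G[R_{\sigma_{i_m}}]$ and $i_{m+1}\neq i_m$. Then $(v_0,i_0)\re{c_0}(v_1,i_1)\re{c_1}\cdots$ is a path in $H_n$, and its value is at most $\val_G(v_0)$. Since $G^*$ contains $G$, the values are equal.
\end{proof}

\paragraph{From tournaments to orders.}
A relation $J$ is \emph{total} if $x\mathrel Jy$ or $y\mathrel Jx$ for all $x,y$. In particular it is reflexive. The following is the theorem of Afek, Gafni and Linial~\cite[Corollary~2]{AGL19}. We include its short proof.

\begin{lemma}\label{lem:king}
Let $J_1,J_2$ be total relations on a nonempty finite set $X$. There is $z\in X$ such that for every $x\in X$ we have $x\mathrel{J_2}y\mathrel{J_1}z$ for some $y\in X$.
\end{lemma}

\begin{proof}
Take a counterexample of least size $n$. Then $n\geq2$. For $v\in X$, let $z(v)$ be a solution for $X\setminus\{v\}$. It must fail for $x=v$, while it succeeds for every other $x$. Hence $v\mapsto z(v)$ is injective, and so is a permutation. The sets $\{y\mid v\mathrel{J_2}y\}$ and $\{y\mid y\mathrel{J_1}z(v)\}$ are disjoint. Summing their sizes over $v$ gives $|J_2|+|J_1|\leq n^2$. But each total relation has at least $n(n+1)/2$ pairs, a contradiction.
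\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
(a) We first show that every graph $G$ has a harmless total relation. Apply Lemma~\ref{lem:twice} with $n=3$ to the family of two-element sets. Let $\sigma(A)$ be the element of $A$ chosen by at least two of the three selectors. Then $G[R_\sigma]$ is contained in $G^*$. So $R_\sigma$ is harmless, and it is total.

Now let $J_1$ be a harmless total relation for $G$, and $J_2$ one for $G[J_1]$. Write $x\mathrel Rz$ if $x\mathrel{J_2}y\mathrel{J_1}z$ for some $y$. Since $G[R]=(G[J_1])[J_2]$, the relation $R$ is harmless for $G$.

Every finite set $X\subseteq V(G)$ has a linear order $\geq$ contained in $R$. Indeed, take the element given by Lemma~\ref{lem:king} as the least one, remove it, and repeat. By the compactness theorem, $V(G)$ itself has a linear order contained in $R$. This order is harmless, and Lemma~\ref{lem:closure} concludes.

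(b) Let $U$ be the linearly ordered monotone graph given by (a). Apply Lemma~\ref{lem:twice} to $U$, with $n=2$ and the family of nonempty countable sets. Let $\sigma(A)$ be the smaller of $\sigma_1(A)$ and $\sigma_2(A)$. By monotonicity, if $\sigma(A)\re c w$ then both $\sigma_1(A)\re c w$ and $\sigma_2(A)\re c w$. Hence $U[R_\sigma]$ is contained in $U^*$, and $R_\sigma$ is harmless for $U$.

We claim that every nonempty set $X\subseteq V(U)$ has an element $z$ such that $x\mathrel{R_\sigma}z$ for all $x\in X$. Otherwise there are $x_0,x_1,\ldots\in X$ such that $x_{m+1}\mathrel{R_\sigma}x_m$ fails for every $m$. But it holds for any $m$ with $x_m=\sigma(\{x_0,x_1,\dots\})$.

By transfinite recursion, let $z_\alpha$ be such an element for $V(U)\setminus\{z_\beta\mid\beta<\alpha\}$, until no vertex is left. Then $z_\alpha\mathrel{R_\sigma}z_\beta$ whenever $\alpha\geq\beta$. We have obtained a well-order contained in $R_\sigma$, hence harmless for $U$. Lemma~\ref{lem:closure} concludes.
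\end{proof}

With singleton blocks, a linear order has finitary block width $1$ and a well-order has block width $1$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Specialization to countable games}

For objectives with a neutral color, we can also bound Adam's degree if we restrict attention to countable games. Here a graph is called countable if it has countably many vertices and edges.

\begin{corollary}\label{cor:countable}
Let $W$ be an objective with a neutral color and $k\geq1$ an integer. The following are equivalent:
\begin{itemize}
\item[(i)] $W$ has memory $\leq k$ over countable games of finite Eve-degree;
\item[(ii)] $W$ has memory $\leq k$ over countable games in which every vertex has at most two outgoing edges;
\item[(iii)] every countable graph has a $W$-preserving block morphism into a block graph of finitary block width $\leq k$.
\end{itemize}
\end{corollary}

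\begin{proof}
Clearly (i) implies (ii). Assume (ii), and let $G$ be countable. The game in Proposition~\ref{prop:blocks}(c) is then countable. For each vertex $v$ of Adam, list its outgoing edges as $e_0,e_1,\dots$, allowing repetitions. Replace them by a chain $v=v^0\re\eps v^1\re\eps\cdots$ of Adam's vertices, where $v^i$ has an edge with the color and target of $e_i$. Now every vertex has at most two outgoing edges. The bound $\val_\game(v)\leq\val_G(v)$ still holds by neutrality. In a strategy, each former $c$-edge of Adam lifts to a path labeled in $\eps^*c$, which is all that the rest of the proof uses. This gives (iii).

Assume (iii), and consider a countable game of finite Eve-degree. For each vertex of value $\bot$, pick a strategy and a state over that vertex which satisfies $W$. At each state keep one lift of each of Adam's edges, or a single edge if the vertex is Eve's. Only countably many states remain reachable. These countable pieces, together with a copy of the game graph, form a countable optimal strategy. Proposition~\ref{prop:fold}(b) gives (i).
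\end{proof}

\section{Examples and first applications}

We first show that each feature of Theorem~\ref{thm:main} is needed. We then apply the theorem to intersections.

\subsection{Blocks cannot be avoided}

\paragraph{The objective.}
Let $C=\{+,-,\#,a,\eps\}$, and put $\delta(+)=1$, $\delta(-)=-1$ and $\delta(\eps)=0$. Consider the deterministic automaton with states
\[
\lost<0<1<2<\dots<\free<\won
\]
and the following transitions.
\begin{itemize}
\item The states $\lost$ and $\won$ are never left. From every other state, $a$ leads to $\won$.
\item From $x\in\N$, a color $c\in\{+,-,\eps\}$ leads to $x+\delta(c)$, or to $\lost$ if this number is negative.
\item The color $\#$ leads from $0$ to $0$, and from $x>0$ to $\free$.
\item From $\free$, every color other than $a$ leads to $\free$.
\end{itemize}
Each color acts monotonically on the states. Let $L_q$ be the set of words whose run from $q$ either reaches $\won$, or avoids $\lost$ and reads finitely many $\#$'s. Then $L_0\subseteq L_1\subseteq\dots\subseteq L_\free$. Our objective is $W=L_0$. The color $\eps$ is neutral, since $u\eps^\omega\notin W$ exactly when $u$ leads to $\lost$.

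\begin{theorem}\label{thm:separation}
The objective $W$ has a neutral color and memory $\leq3$. Yet for every $n$ there is an infinite path, whose first vertex $r$ satisfies $W$, with the following property. If $\psi$ is a morphism from this path to a monotone graph and $\psi(r)$ satisfies $W$, then that graph has an antichain of size $n$.
\end{theorem}

By~\cite{CO25}, an objective with $\eps$-memory $\leq k$ admits such morphisms, from every tree whose root satisfies it, into monotone graphs with antichains of size at most $k$. So the $\eps$-memory of $W$ is not finite.

\begin{proof}
\emph{Large antichains.} Take the path with coloration
\[
({+}{-}\#)\,({+}^2{-}^2\#)\cdots({+}^n{-}^n\#)\,a^\omega\in W.
\]
Let $p_i$ be the vertex reached just after the factor ${+}^i$ in the $i$-th bracket. Suppose that $\psi(p_i)\geq\psi(p_j)$ with $i\neq j$. Then every nonempty path from $\psi(p_j)$ can also be followed from $\psi(p_i)$.

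If $i<j$, then from $\psi(r)$ we can read the word up to $p_i$, followed by ${-}^j$. This leads to $\lost$. If $i>j$, then the word between $p_j$ and $p_i$ labels a cycle through $\psi(p_i)$. This word contains $\#$ and no $a$. In both cases $\psi(r)$ does not satisfy $W$. Hence $\psi(p_1),\dots,\psi(p_n)$ form an antichain.

\medskip
\emph{A block graph of block width at most $3$.} Fix an infinite cardinal $\kappa$. The vertices of $U$ are $\top$ and, for $x\in\N$ and $\rho<\kappa$, the vertices $\vt(x,\rho)$, $\vs(x)$ and $\vf(\rho)$. The names stand for tight, slack and free. The vertex $\top$ is the greatest, and the other comparisons are
\[
\vt(x,\rho)\geq\vt(x,\rho')\ \text{ and }\ \vf(\rho)\geq\vf(\rho')\quad(\rho\geq\rho'),\qquad
\vs(x)\geq\vs(y)\quad(x\geq y),\qquad \vt(x,\rho)\geq\vs(y)\quad(x>y).
\]
The edges of $U$ are obtained by closing the following \emph{basic} edges under monotonicity.
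\begin{itemize}
\item For $c\in\{+,-,\eps\}$: the edges $\vf(\rho)\re c\vf(\rho)$ and, if $x+\delta(c)\geq0$, the edges $\vt(x,\rho)\re c\vt(x+\delta(c),\rho)$ and $\vs(x)\re c\vs(x+\delta(c))$.
\item The edges $\vt(0,\rho)\re\#\vt(0,\rho')$ and $\vf(\rho)\re\#\vf(\rho')$ for $\rho>\rho'$, and $\vs(x)\re\#\vf(\rho)$ for all $\rho$.
\item The edges $u\re a\top$ for all $u$, and $\top\re c\top$ for all $c$.
\end{itemize}
The blocks are $\{\vt(x,\rho),\vs(x),\vf(\rho)\}$, $\{\vf(\rho)\}$ and $\{\top\}$.

Consider a union of blocks. If it involves no three-element block, it is a well-ordered chain. Otherwise, among its three-element blocks take one with least $x$, and then with least $\rho$. Then $\vt(x,\rho)$, $\vs(x)$ and the least $\vf$-vertex of the union form a basis. So the block width is at most $3$.

\medskip
\emph{Each $\vt(0,\rho)$ satisfies $W$.} A path from this vertex decomposes into descents in the order and basic edges. It avoids $\top$ until the first $a$. Give $\vt(x,\rho)$ the level $x$, give $\vs(x)$ the level $x+1$, and give $\vf(\rho)$ the level $\free$. Descents do not raise the level, and basic edges with a color other than $a$ follow the transitions of the automaton. So until the first $a$, the state of the automaton is at least the current level, and in particular is not $\lost$. If $a$ occurs, the coloration is therefore in $W$.

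If $a$ does not occur, the path visits $\vt$-vertices, then possibly $\vs$-vertices, then possibly $\vf$-vertices. Within the first and last phases, the ordinal never increases and each $\#$ decreases it. In the middle phase, a $\#$ ends the phase. So there are finitely many $\#$'s, and the coloration is again in $W$.

\medskip
\emph{Universality.} Let $G$ have size $<\kappa$. Let $Z$ be the set of vertices all of whose colorations are in $L_\free$. It is closed under edges with a color other than $a$. For $v\in Z$, write $v\succ v'$ if some path from $v$ to $v'$ contains $\#$ and no $a$. There is no infinite sequence $v_0\succ v_1\succ\cdots$, so $\succ$ has a rank function $\rho:Z\to\kappa$. If $v\in Z$ and $v\re c v'$ with $c\neq a$, then $\rho(v)\geq\rho(v')$, strictly if $c=\#$.

Let $m(v)$ be the least $x\in\N$ such that all colorations from $v$ are in $L_x$, if there is one. In that case $v\in Z$. Define
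\[
\phi(v)=\begin{cases}
\{\vt(m(v),\rho(v)),\ \vs(m(v)),\ \vf(\rho(v))\}&\text{if $m(v)$ is defined,}\\
\{\vf(\rho(v))\}&\text{if $v\in Z$ and $m(v)$ is undefined,}\\
\{\top\}&\text{if $v\notin Z$.}
\end{cases}
\]
We check that $\phi$ is a block morphism. Let $v\re c v'$. If $c=a$ or $v\notin Z$, then every element of $\phi(v)$ has a $c$-edge to $\top$, hence to every vertex. Otherwise $v'\in Z$ and $\vf(\rho(v))\re c\vf(\rho(v'))\in\phi(v')$. It remains to treat the other two elements when $x=m(v)$ is defined.
\begin{itemize}
\item Let $c\in\{+,-,\eps\}$ and $y=x+\delta(c)$. Then $y\geq0$ and $m(v')\leq y$. We have $\vs(x)\re c\vs(y)\geq\vs(m(v'))$ and $\vt(x,\rho(v))\re c\vt(y,\rho(v))$. The latter vertex is above $\vt(m(v'),\rho(v'))$ if $m(v')=y$, and above $\vs(m(v'))$ if $m(v')<y$.
\item Let $c=\#$. Then $\vs(x)\re\#\vf(\rho(v'))$. If $x>0$, then $\vt(x,\rho(v))\geq\vs(0)\re\#\vf(\rho(v'))$. If $x=0$, then $m(v')=0$ and $\vt(0,\rho(v))\re\#\vt(0,\rho(v'))$.
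\end{itemize}
If $v$ satisfies $W$, then $m(v)=0$, and $\phi(v)$ contains a vertex that satisfies $W$. So $\phi$ is $W$-preserving. By Theorem~\ref{thm:main}, $W$ has memory $\leq3$.
\end{proof}

\subsection{The neutral color and the degree}

\paragraph{Memory two.}
We use an objective from~\cite{CO25}. For $n\geq2$, let $W_n\subseteq\{1,\dots,n\}^\omega$ consist of the words in which no two consecutive letters are equal.

\begin{proposition}\label{prop:neutral}
The objective $W_n$ has memory $\leq2$, but for $\kappa>2n$ no $(\kappa,W_n)$-universal block graph has finitary block width less than $n$.
\end{proposition}

\begin{proof}
In a game, call an edge $v\re c v'$ \emph{good} if Eve can ensure from $v'$ that the coloration $w$ satisfies $cw\in W_n$. At each of her vertices, keep two good edges of different colors if possible. Otherwise keep one edge, good if possible. Eve uses one state over each vertex of Adam, and one state for each kept edge. On entering one of her vertices by a $c$-edge, she selects a kept edge of another color if there is one. Under this strategy, a good edge is always followed by a good edge of a different color. From a vertex of value $\bot$ the first edge is good. So the strategy is optimal.

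Now take the graph with edges $r_c\re cp_c$ and $p_c\re dp_d$ for $d\neq c$, and let $\phi$ be a $W_n$-preserving block morphism from it. Some element of $\phi(r_c)$ satisfies $W_n$. It has a $c$-successor in $\phi(p_c)$, which cannot have an outgoing $c$-edge. So a basis of $\bigcup_d\phi(p_d)$ contains, for each $c$, an element with no outgoing $c$-edge. Every element of $\phi(p_d)$ has outgoing edges of all colors other than $d$. Hence these $n$ elements are distinct.
\end{proof}

\paragraph{Discounted sums.}
The two halves of Theorem~\ref{thm:main} describe different classes. Let $C=[0,1]$, let $0<\lambda<1$, and put $\val(w)=(1-\lambda)\sum_i\lambda^iw_i$. Order $U=[0,1]$ as usual, with $x\re c y$ when $x\geq(1-\lambda)c+\lambda y$. This graph is monotone, and $\val_U(x)\leq x$. For any graph $G$, the map $v\mapsto\val_G(v)$ is a morphism into $U$, hence a $\val$-preserving one. So (B3) holds with $k=1$. However, (A1) fails for every $k$. Take a single vertex of Eve with loops colored $1,\frac12,\frac13,\dots$. Its value is $0$, while every state of every strategy has positive value.

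\subsection{Intersections}

Theorem~\ref{thm:separation} shows that finite memory does not bound antichains. With a neutral color, it does allow us to exclude infinite ones. Recall that a preorder is a \emph{well-quasi-order} if every infinite sequence has indices $n<m$ with $x_m\geq x_n$. Equivalently, every set has a finite basis.

\begin{proposition}\label{prop:wqo}
Let $\val$ have finite memory and a neutral color. Then every graph $G$ has a $\val$-preserving morphism, in the ordinary sense, into a well-quasi-ordered monotone graph.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, there is a $\val$-preserving block morphism $\phi$ from $G$ to some $U$ of block width $\leq k$, with $k$ finite. Let $\widehat U$ have the blocks $\phi(v)$ as vertices. Put $B\re cB'$ if every element of $B$ has a $c$-successor in $B'$. Put $B\geq B'$ if every element of $B$ is above an element of $B'$. Then $\widehat U$ is monotone, and $\phi$ is a morphism into it. Also $\val_{\widehat U}(B)\leq\val_U(u)$ for every $u\in B$, so this morphism is $\val$-preserving.

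Let $B_0,B_1,\dots$ be a sequence of blocks, and let $b_n^1,\dots,b_n^k$ list a basis of $B_n$. By Ramsey's theorem, we may pass to a subsequence in which, for $n<m$, the set $\{(i,j)\mid b_m^i\geq b_n^j\}$ does not depend on $n$ and $m$. The union of these blocks has a finite basis, contained in $B_0\cup\dots\cup B_N$ for some $N$. So each $b_{N+1}^i$ is above some $b_n^j$ with $n\leq N$, and hence above $b_0^j$. Thus $B_{N+1}\geq B_0$.
\end{proof}

\begin{corollary}\label{cor:intersection}
Let $W_1,\dots,W_n\subseteq C^\omega$ be objectives, each with finite memory and a neutral color. Then $W_1\cap\dots\cap W_n$ has locally finite memory.
\end{corollary}

\begin{proof}
We use a product, as in~\cite{CO25}. Let $S$ be an optimal strategy in a game for the intersection. Take $W_i$-preserving morphisms $\psi_i:S\to U_i$ as in Proposition~\ref{prop:wqo}. Let $U$ be the set of tuples $(\psi_1(s),\dots,\psi_n(s))$, with edges and order defined componentwise. It is monotone, and it is well-quasi-ordered by Dickson's lemma. If $s$ satisfies every $W_i$, then so does its tuple. With singleton blocks, Proposition~\ref{prop:fold}(a) applies with $\mu=\aleph_0$.
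\end{proof}

\section{Chromatic memory}

Proposition~\ref{prop:neutral} relies on Eve choosing how to update her memory. When the updates are determined by the colors, no neutral color is needed for any number of states. Casares and Ohlmann~\cite{CO25} characterize chromatic memory for games with $\eps$-edges. The result below applies to games without them, and to finite Eve-degree.

\paragraph{Definitions.}
A \emph{memory structure} $\M$ consists of a set $M$, an element $m_0\in M$ and a map $\tau:M\times C\to M$. An \emph{$\M$-graph} is a graph whose vertices have \emph{sorts} in $M$, such that a $c$-edge from sort $m$ leads to sort $\tau(m,c)$.

Given a game $\game$, the product $\game\times\M$ has the edges $(v,m)\re c(v',\tau(m,c))$ for $v\re c v'$, and $(v,m)$ has the same owner as $v$. It is an $\M$-graph with the same Eve-degree as $\game$. Strategies transfer in both directions, so $(v,m_0)$ has value $\val_\game(v)$. We say that $\M$ \emph{suffices} for $\game$ if the product has a positional strategy that achieves this value at every $(v,m_0)$.

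A monotone $\M$-graph is \emph{sortwise linear} if its preorder is a disjoint union of linear orders, one on each sort. It is \emph{$(\kappa,\val,\M)$-universal} if every $\M$-graph of size $<\kappa$ has a morphism into it that preserves sorts, and preserves the values of the vertices of sort $m_0$.

\begin{theorem}\label{thm:chromatic}
Let $\val$ be any valuation and $\M$ any memory structure.
\begin{itemize}
\item[(A)] $\M$ suffices for all games if and only if it suffices for those of countable Eve-degree. This holds if and only if for every $\kappa$ there is a well-founded, sortwise linear, $(\kappa,\val,\M)$-universal monotone graph.
\item[(B)] $\M$ suffices for all games of finite Eve-degree if and only if it suffices for those of Eve-degree at most $2$. This holds if and only if for every $\kappa$ there is a sortwise linear, $(\kappa,\val,\M)$-universal monotone graph.
\end{itemize}
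\end{theorem}

\begin{proof}
Suppose that the universal graphs exist. An optimal strategy $S$ in $\game\times\M$ inherits sorts from the product, so it maps into one of them. Follow the proof of Proposition~\ref{prop:fold} with singleton blocks. Each set $X_{(v,m)}$ lies within one sort. So it has a one-element basis in case (A), and its nonempty finite subsets have one-element bases in case (B). These are the only bases that the proof uses. Properties (1) and (2) hold everywhere, and (3) holds at the vertices $(v,m_0)$. We obtain a positional strategy that is optimal at these vertices.

For the converse, we run Section~\ref{sec:noneutral} on $\M$-graphs with two conventions. First, relations only relate vertices of the same sort, and each member of $\F$ lies within one sort. Second, values are only compared at vertices of sort $m_0$. The graphs $G[R]$ and $G^*$, and the graph of Lemma~\ref{lem:closure}, are then $\M$-graphs. So are the graphs $H_i$, once $(v,i)$ is given the sort of $v$.

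Positionality is invoked only in Lemma~\ref{lem:independent}. The game $\game$ built there is an $\M$-graph, once $(A,f)$ is given the sort of the elements of $A$. The pairs $(y,\text{sort of }y)$ form a copy of $\game$ in $\game\times\M$ that no edge leaves. Since $\M$ suffices for $\game$, restricting to this copy gives a positional strategy $P$ for which~\eqref{eq:bounds} holds at the vertices of sort $m_0$. The proof uses~\eqref{eq:bounds} only at $y_0$, which has the same sort as $v_0$. So the lemma holds under our conventions.

In the proof of Proposition~\ref{prop:linear}, the relations $J_1$ and $J_2$ are now total on each sort. We apply Lemma~\ref{lem:king}, compactness and the transfinite recursion to each sort separately. The union of the resulting orders is still contained in the relevant harmless relation, so Lemma~\ref{lem:closure} applies. Starting from the disjoint union of all $\M$-graphs of size $<\kappa$, we obtain the required universal graph.
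\end{proof}

\section{Conclusion}

For valuations with a neutral color, block width measures memory exactly. Its finitary variant does the same, for finite bounds, when Eve has finitely many choices at each vertex. For positionality and for chromatic memory structures, the neutral color plays no role.

\paragraph{Open problems.}
We have not characterized memory $k\geq2$ for valuations without a neutral color. Proposition~\ref{prop:neutral} shows that block width is not the exact answer there, but the gap in that example is bounded by the number of colors. Over a finite set of colors, does finite memory always give universal graphs of finite block width? We also do not know whether Corollary~\ref{cor:countable} has a counterpart without a neutral color. Finally, the objective of Theorem~\ref{thm:separation} has memory at most $3$ and is not $\omega$-regular. For objectives with a neutral color, can memory and $\eps$-memory differ when the memory is $2$, or when the objective is $\omega$-regular?

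\end{document}
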